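# THE SCENARIO APPROACH FOR RANDOMLY TILTED WEAKLY CONVEX PROGRAMS AND ROBUST EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the a priori, distribution-free guarantee of the scenario approach to weakly convex programs over a convex body $X$. The price is a random linear tilt of the objective, of arbitrarily small size $\sigma$. For a $\rho$-weakly convex minimax program, the probability that *some* local minimizer of the tilted sample problem has violation probability above $\epsilon$ is at most the Campi–Garatti binomial tail multiplied by $\mathrm{vol}(\rho X+\sigma\mathbb B)/\mathrm{vol}(\sigma\mathbb B)$. This factor is the best possible for every $X$, $\rho$ and $\sigma$. The tilt cannot be omitted, and weak convexity cannot be replaced by Hölder continuity of the gradients. We deduce bounds for exact robust complementarity constraints, assuming either monotonicity or Lipschitz gradients and bounded multipliers. If weakly convex constraints also receive a random affine perturbation, all local minimizers are covered without a constraint qualification. Finally, for $C^2$ data with bounded derivatives and under such a perturbation, we bound the violation at all Fritz John points of the entropic scheme of Liu and Xu, uniformly in the entropic parameter.

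**Key words.** Scenario approach, weak convexity, robust equilibrium constraints, entropic approximation, area formula.

**AMS subject classifications.** 90C15, 90C26, 90C33, 90C34.

## 1. Introduction

We start from the program with semi-infinite complementarity constraints

$$\text{(MPSICC)}\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad 0\le x\perp g(x,t)\ge0,\quad\forall t\in T. \tag{1.1}$$

Liu and Xu [12] solve it by applying the relaxation of Scholtes [17], drawing a sample $S=(t^1,\dots,t^N)$ from a distribution $P$ on $T$, and aggregating the sampled constraints with the entropic risk measure. At the end of their Section 3 they compare this scheme with the scenario approach of Calafiore and Campi [4], which imposes each sampled constraint separately. They ask whether the probabilistic statements of [4] on feasibility and optimal value hold without convexity.

The question already arises for the minimax program

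$$\text{(MM)}\qquad \min_{x\in X}\ F_S(x):=\max_{1\le i\le N}\varphi(x,t^i), \tag{1.2}$$

where a decision is judged by its *violation probability*

$$V_S(x):=P\{t:\varphi(x,t)>F_S(x)\}.$$

If $X\subset\mathbb R^n$ and $\varphi(\cdot,t)$ are convex and solutions are unique, the theorem of Campi and Garatti [5] says that the solution has $V_S>\epsilon$ with probability at most $B_{N,n+1}(\epsilon)$, where

$$B_{N,k}(\epsilon):=\sum_{i=0}^{k-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}.$$

This holds for every $P$, and it allows $N$ to be chosen before any data are seen.

Existing results for nonconvex programs are mainly of three kinds. The first kind needs additional structure, such as finite VC dimension [1], a finite union of convex programs [15], or additive uncertainty [9]. Smoothness provides none of these. The second kind covers Lipschitz data but requires the sampled constraints to hold with a positive margin [11, 13], which is impossible for the equalities in (1.1). The third kind is a posteriori [3, 6, 10, 16]. It bounds the violation in terms of the number of scenarios needed to reproduce the solution. Without convexity this number can be as large as $N$, and finding it may require repeated solution of the program; see [9].

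We show that an a priori theory exists as soon as the curvature of the data is bounded below, provided that the program is slightly perturbed at random, as in smoothed analysis [18]. A function $F$ is *$\rho$-weakly convex* if $F+\frac\rho2\|\cdot\|^2$ is convex. Examples are functions with $\rho$-Lipschitz gradient and maxima of such functions. Our results are as follows.

- **An exact constant for minimax programs.** If $\varphi(\cdot,t)$ is $\rho$-weakly convex and a random term $c\cdot x$ is added to (1.2), the Campi–Garatti bound holds for all local minimizers simultaneously, up to a geometric factor that equals $1$ when $\rho=0$ (Theorem 3.1). The factor is optimal (Theorem 3.2). To our knowledge, this is the first a priori bound for this class that needs no margin and no assumption on $P$.

- **Robust equilibrium constraints.** Tilting the objective alone gives bounds for the exact constraints of (1.1), under monotonicity or for smooth data with bounded multipliers (Theorem 4.1). For smooth data and a randomized relaxation of Scholtes type, all local minimizers are covered with no constraint qualification (Theorem 4.2).

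- **The entropic scheme.** For smooth data and after a random affine perturbation, all Fritz John points obey a bound that is independent of the entropic parameter (Theorem 5.1). Without perturbation the scheme can fail even for convex data (Example 6.2).

These results concern exact local solutions of perturbed problems. We do not address the cost of computing them. In the worst case our sample sizes have the same form as the margin bound of [13], with $\sigma$ in the role of the margin.

The closest work in technique is that of Areces, Duchi and Sommers [2]. They combine a random tilt, the area formula and the expansion of a determinant into terms involving few observations, in order to bound stationarity residuals for averages of monotone operators. Section 5 uses the same three ingredients, together with subsampling in the manner of Clarkson and Shor [7]. Sections 2–4 rest instead on Minty's parametrization [14].

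We use the following conventions. $\mathbb B$ is the closed unit ball and $|\cdot|$ is Lebesgue measure. The set $X\subset R\mathbb B\subset\mathbb R^n$ is compact and convex with nonempty interior. $T$ is a compact metric space with a Borel probability measure $P$, all problem data are continuous, and $\epsilon,\beta\in(0,1)$. The sample is iid. The tilt $c$ is uniform on $\sigma\mathbb B$, $\sigma>0$, and independent of $S$. We write $\mathrm{Prob}$ and $\mathbb E$ for probability and expectation over the sample and the perturbations. The events below are projections of Borel sets, so they are measurable for the completed measures. Finally,

$$W(s):=\frac{|sX+\mathbb B|}{|\mathbb B|}\le(1+sR)^n,\qquad s\ge0.$$

By Steiner's formula, $W$ is a polynomial.

## 2. Local minimizers of tilted functions

Let $F:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and $\rho$-weakly convex, with domain contained in $X$. For $r>\rho$ and $w\in\mathbb R^n$, define

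$$x_r(w):=\operatorname*{argmin}_x\Big\{F(x)+\frac r2\|x\|^2-w\cdot x\Big\}. \tag{2.1}$$

A point $x$ is *stationary* for $F(x)+c\cdot x$ if $-c\in\partial F(x)$. Equivalently, $x$ minimizes the convex function $y\mapsto F(y)+c\cdot y+\frac r2\|y-x\|^2$. Every local minimizer is stationary.

The next proposition compares the nonconvex problem with the convex problems (2.1).

PROPOSITION 2.1. **(Reduction to convex problems)** *Let $E\subset X$ be a Borel set, and let $Z(c)$ be the number of local minimizers of $F(x)+c\cdot x$ that lie in $E$. For every $r>\rho$,*

$$\int_{\sigma\mathbb B}Z(c)\,dc\le\int_{rX+\sigma\mathbb B}\mathbf 1_E(x_r(w))\,dw. \tag{2.2}$$

*If also $r\ge2\rho$, the same holds for the number of stationary points in $E$.*

*Proof.* **Step 1.** Let $G=F+\frac r2\|\cdot\|^2$. This function is strongly convex, so its conjugate $G^*$ is differentiable and $\nabla G^*=x_r$ is Lipschitz with constant $1/(r-\rho)$. Put

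$$\Phi(w):=r\,x_r(w)-w.$$

A point $x$ is stationary for the tilt $c$ exactly when $x=x_r(rx-c)$. Hence $x_r$ maps $\Phi^{-1}(c)$ bijectively onto the set of stationary points. Also, $\Phi(w)\in\sigma\mathbb B$ implies $w\in rX+\sigma\mathbb B$.

**Step 2.** At almost every $w$ the Hessian $K=\nabla^2G^*(w)$ exists. It is symmetric with eigenvalues in $[0,1/(r-\rho)]$, and $\Phi'(w)=rK-\mathrm{Id}$. If $r\ge2\rho$, it follows that $|\det\Phi'(w)|\le1$.

Now let $r>\rho$ be arbitrary, and suppose that $x=x_r(w)$ is a local minimizer for the tilt $c=\Phi(w)$. For $w'$ near $w$, the point $x'=x_r(w')$ is near $x$, so $F(x')+c\cdot x'\ge F(x)+c\cdot x$. Therefore

$$G^*(w')=w'\cdot x'-\frac r2\|x'\|^2-F(x')\le\frac{\|w'+c\|^2}{2r}-F(x)-c\cdot x.$$

Equality holds at $w'=w$ because $w+c=rx$. Thus $K\preceq\mathrm{Id}/r$, and again $|\det\Phi'(w)|\le1$.

**Step 3.** Let $\Omega$ be the set of $w\in rX+\sigma\mathbb B$ with $x_r(w)\in E$, from which we remove the points where $\Phi'$ exists and $|\det\Phi'|>1$. By Steps 1 and 2, in both cases $Z(c)\le\#(\Omega\cap\Phi^{-1}(c))$ for $c\in\sigma\mathbb B$. The area formula for Lipschitz maps [8, Section 3.3] gives

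$$\int\#(\Omega\cap\Phi^{-1}(c))\,dc=\int_\Omega|\det\Phi'(w)|\,dw\le|\Omega|.$$

This proves (2.2). ■

The domain of integration on the right of (2.2) does not depend on $F$. So when $F$ and $E$ depend on the sample, we may take expectations for each fixed $w$, and for fixed $w$ the problem is convex.

## 3. Minimax programs

### 3.1. Feasibility and optimal value

We use the convex theory in the following form.

LEMMA 3.1. **(Campi and Garatti [5])** *Let $Y$ and $Y_t$, $t\in T$, be closed convex subsets of $\mathbb R^k$, with $\{(y,t):y\in Y_t\}$ Borel. Fix a linear objective. Suppose that for every finite, possibly empty, list $(t^i)$, the set $Y\cap\bigcap_iY_{t^i}$ has nonempty interior and the objective has a unique minimizer on it. Then the minimizer $y_S$ for $N$ samples satisfies*

$$\mathrm{Prob}\big\{P\{t:y_S\notin Y_t\}>\epsilon\big\}\le B_{N,k}(\epsilon).$$

The tilted version of (1.2) is

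$$\text{(T-MM)}\qquad\min_{x\in X}\ F_S(x)+c\cdot x. \tag{3.1}$$

The tilt does not enter the definition of $V_S$.

THEOREM 3.1. **(Feasibility of all local minimizers of T-MM (3.1))** *Assume that $\varphi(\cdot,t)$ is $\rho$-weakly convex on $X$ for every $t$.*

*(i) We have*

$$\mathrm{Prob}\{\text{some local minimizer }x\text{ of (3.1) has }V_S(x)>\epsilon\}\le W(\rho/\sigma)\,B_{N,n+1}(\epsilon). \tag{3.2}$$

*The right side also bounds the expected number of such local minimizers.*

*(ii) Part (i) holds for stationary points, with $W(2\rho/\sigma)$ in place of $W(\rho/\sigma)$.*

*(iii) Let $1\le k\le N$. For local minimizers at which at most $k$ indices attain the maximum in (1.2), part (i) holds with $\binom Nk(1-\epsilon)^{N-k}$ in place of $B_{N,n+1}(\epsilon)$.*

*Proof.* Part (i). Fix $r>\rho$ and $w$, and let $q(x)=\frac r2\|x\|^2-w\cdot x$. Apply Lemma 3.1 to the minimization of $y$, with

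$$Y=\{(x,y)\in X\times\mathbb R:\ y\ge\min\varphi+q(x)\},\qquad Y_t=\{(x,y)\in X\times\mathbb R:\ y\ge\varphi(x,t)+q(x)\}.$$

These sets are convex, their finite intersections have interior points, and minimizers are unique by strong convexity. The $x$-component of the solution is the point $x_r(w)$ of (2.1) for $F=F_S$, extended by $+\infty$ outside $X$. Hence

$$\mathrm{Prob}\{V_S(x_r(w))>\epsilon\}\le B_{N,n+1}(\epsilon). \tag{3.3}$$

Apply Proposition 2.1 with $E=\{x:V_S(x)>\epsilon\}$, divide by $|\sigma\mathbb B|$ and take expectations. By Tonelli's theorem and (3.3), the expected number of local minimizers in $E$ is at most $W(r/\sigma)B_{N,n+1}(\epsilon)$. Let $r\downarrow\rho$.

Part (ii). Use the second assertion of Proposition 2.1 and let $r\downarrow2\rho$.

Part (iii). Suppose that the indices active at $x_r(w)$ lie in a set $I$ with $k$ elements. By convexity, $x_r(w)$ also solves (2.1) for the subsample $I$, and the two maxima agree at this point. For fixed $I$, condition on that subsample. If its solution has violation probability above $\epsilon$, then with probability at most $(1-\epsilon)^{N-k}$ none of the other samples violates it. Summing over $I$ gives the required substitute for (3.3). ■

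Part (iii) certifies a local minimizer by counting its active scenarios, without solving any further program. Sharper a posteriori bounds for convex programs, such as [3, Theorem 1], can be substituted for (3.3) in the same way.

Let $v^*(P):=\min_{x\in X}\max_{t\in\operatorname{supp}P}\varphi(x,t)$ be the robust optimal value.

COROLLARY 3.1. **(Sample size and optimal value)** *Under the assumption of Theorem 3.1, let*

$$N\ge\frac2\epsilon\Big(n\ln\Big(2+\frac{2\rho R}\sigma\Big)+\ln\frac1\beta\Big). \tag{3.4}$$

*With probability at least $1-\beta$, every local minimizer of (3.1) has $V_S\le\epsilon$, and every global minimizer $\hat x$ satisfies*

$$\inf\big\{y:\ P\{\varphi(x,t)>y\}\le\epsilon\text{ for some }x\in X\big\}\le F_S(\hat x)\le v^*(P)+2\sigma R.$$

*Proof.* For a binomial variable $\zeta$ with parameters $N$ and $\epsilon$, Markov's inequality gives

$$B_{N,k}(\epsilon)\le2^{k-1}\mathbb E[2^{-\zeta}]\le2^{k-1}e^{-N\epsilon/2}. \tag{3.5}$$

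So the right side of (3.2) is at most $\beta$. The lower bound on $F_S(\hat x)$ follows from $V_S(\hat x)\le\epsilon$. The upper bound follows from $|c\cdot x|\le\sigma R$ and the almost sure inequality $\min_XF_S\le v^*(P)$. ■

### 3.2. Optimality of the bounds

The factor in (3.2) cannot be improved for any domain.

THEOREM 3.2. **(Exactness of the constant)** *Fix $X$, $\rho>0$ and $\sigma>0$. Then $W(\rho/\sigma)$ is the smallest constant for which (3.2) holds for all $T$, $P$, $N$, $\epsilon$ and all $\rho$-weakly convex $\varphi$.*

*Proof.* After dividing the objective by $\rho$, we may assume $\rho=1$. Fix $\kappa<|X+\sigma\mathbb B|/|\sigma\mathbb B|$.

**Step 1.** We construct a polyhedral function. Choose a finite set $Y\subset\operatorname{int}X$ with $|Y+\sigma\mathbb B|>\kappa|\sigma\mathbb B|$, and a cube $Q\supset X+\sigma\mathbb B$. The convex function

$$u(v)=\max_{y\in Y}\big(v\cdot y-\tfrac12\|y\|^2\big)$$

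is affine with gradient $y$ on the Voronoi cell of $y$. These cells divide $Q$ into polytopes. Let $A$ be the set of their vertices.

Choose heights $\omega_a$, $a\in A$, in general position and close to $u(a)$. The lower convex envelope of the points $(a,\omega_a)$ is affine on each $n$-simplex $\Delta$ of a triangulation of $Q$. Let $x_\Delta$ be its gradient on $\Delta$. At $x=x_\Delta$, the maximum in

$$G(x):=\max_{a\in A}(a\cdot x-\omega_a)$$

is attained exactly at the $n+1$ vertices of $\Delta$.

Only finitely many simplices have vertices in $A$. Suppose that one of them occurs for a sequence of heights tending to $u$. The limiting affine function lies below $u$ on $A$, hence on $Q$, and agrees with $u$ at the vertices of the simplex. By convexity it agrees with $u$ on the whole simplex. So for heights close enough to $u$, each $\Delta$ lies in the cell of some $y_\Delta\in Y$, and $x_\Delta$ is as close to $y_\Delta$ as we wish.

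Since $\sum_\Delta|\Delta\cap(y_\Delta+\sigma\mathbb B)|=|Y+\sigma\mathbb B|$, we can fix the heights, and then compact sets $C_\Delta\subset x_\Delta-\operatorname{int}\Delta$, so that

$$x_\Delta\in\operatorname{int}X,\qquad\sum_\Delta\mathrm{Prob}\{c\in C_\Delta\}>\kappa. \tag{3.6}$$

**Step 2.** Let $t=(a,s)$ be uniform on $T=A\times[0,1]$. For $\eta>0$, define the $1$-weakly convex function

$$\varphi(x,t)=\max\{G(x),\ a\cdot x-\omega_a+\eta s\}-\tfrac12\|x\|^2.$$

Let $M_a$ be the largest $s$ sampled together with $a$, with $M_a=0$ if there is none. Then

$$F_S(x)=\max_{a\in A}(a\cdot x-\omega_a+\eta M_a)-\tfrac12\|x\|^2.$$

If $\eta$ is small, the following holds for all $N$, $S$ and $\Delta$. The $n+1$ affine pieces indexed by the vertices of $\Delta$ coincide at a point $x_\Delta(S)\in\operatorname{int}X$. At that point they exceed all other pieces by more than $\eta$. Moreover, $C_\Delta\subset x_\Delta(S)-\operatorname{int}\Delta$.

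If $c\in C_\Delta$, then $0$ is interior to the subdifferential $\Delta-x_\Delta(S)+c$ of the objective of (3.1) at $x_\Delta(S)$. So this point is a strict local minimizer. Its violation probability is

$$V_\Delta=\sum_{a\text{ vertex of }\Delta}D_a,\qquad D_a:=\frac{1-M_a}{\#A}.$$

**Step 3.** For $0\le d_a<1/\#A$ we have $\mathrm{Prob}\{D_a>d_a\ \forall a\}=(1-\sum_ad_a)^N$. Thus the variables $ND_a$ converge jointly in law to independent standard exponentials. Let $q_k(\lambda)=e^{-\lambda}\sum_{i<k}\lambda^i/i!$ be the tail of a sum of $k$ such exponentials. Take $\epsilon=\lambda/N$ and let $N\to\infty$. Both $\mathrm{Prob}\{V_\Delta>\epsilon\}$ and $B_{N,n+1}(\epsilon)$ tend to $q_{n+1}(\lambda)$.

Two distinct simplices $\Delta,\Delta'$ share at most $n$ vertices. Let $0<K<\lambda$. If both limiting sums exceed $\lambda$, then either their common part exceeds $\lambda-K$, or the part belonging only to $\Delta'$ exceeds $K$. Hence

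$$\lim_N\mathrm{Prob}\{V_\Delta>\epsilon,\ V_{\Delta'}>\epsilon\}\le q_n(\lambda-K)+q_{n+1}(\lambda)\,q_{n+1}(K).$$

Apply Bonferroni's inequality to the events $\{c\in C_\Delta,\ V_\Delta>\epsilon\}$, and use (3.6) and the independence of $c$ and $S$. If $p$ is the number of pairs of simplices, the left side of (3.2) divided by $B_{N,n+1}(\epsilon)$ has lower limit at least

$$\kappa-p\Big(\frac{q_n(\lambda-K)}{q_{n+1}(\lambda)}+q_{n+1}(K)\Big).$$

Let $\lambda\to\infty$ and then $K\to\infty$. This expression tends to $\kappa$, which was arbitrary. ■

With $\sigma=\eta/(2R)$, Corollary 3.1 reaches accuracy $\eta$ with $O(\epsilon^{-1}n\ln(2+\rho R^2/\eta))$ samples at fixed confidence. For small $\eta$, no method improves this order.

PROPOSITION 3.1. **(Lower bound for all methods)** *Let $X=R\mathbb B$, $\rho,\eta>0$ and $\epsilon\le1/4$. There are a finite $T$ and a $\rho$-weakly convex $\varphi$ with the following property. Suppose that a possibly randomized method maps $N$ samples to $(x,y)\in X\times\mathbb R$ and that, for every $P$, with probability at least $1/2$,*

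$$y\le v^*(P)+\eta\quad\text{and}\quad P\{t:\varphi(x,t)>y\}\le\epsilon.$$

*Then*

$$N\ge\frac1{4\epsilon}\Big(\frac n2\ln\frac{\rho R^2}{64\eta}-\ln2\Big).$$

*Proof.* Let $r=4\sqrt{\eta/\rho}$ and let $y_1,\dots,y_M$ be a maximal $2r$-separated subset of $X$. Then $M\ge(R/2r)^n$, and the open balls $O_k$ of radius $r$ around these points are disjoint. Put $\psi(v)=(1-\|v\|^2)_+^2$, $T=\{0,1\}^M$ and

$$\varphi(x,t)=-2\eta\sum_{k=1}^M(1-t_k)\,\psi\Big(\frac{x-y_k}r\Big).$$

The function $\psi$ has a Lipschitz gradient and $\nabla^2\psi\preceq8\,\mathrm{Id}$ almost everywhere, so $\varphi(\cdot,t)$ is $\rho$-weakly convex.

Under $P_0$, let the $t_k$ be independent and equal to $1$ with probability $2\epsilon$. Let $P_k$ be $P_0$ conditioned on $t_k=0$. Then $v^*(P_k)=-2\eta$, so success under $P_k$ requires $y<0$. It also requires $x\in O_k$, because otherwise $P_k\{\varphi(x,t)=0\}\ge2\epsilon$.

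Since $P_0^N\ge(1-2\epsilon)^NP_k^N$, under $P_0$ the method returns a point of $O_k$ with probability at least $(1-2\epsilon)^N/2$. Summing over $k$ gives $Me^{-4\epsilon N}\le M(1-2\epsilon)^N\le2$. ■

The optimal value of the untilted problem (1.2) is at most $v^*(P)$. Letting $\eta\downarrow0$ therefore shows that no sample size works for its global minimizers uniformly over $\rho$-weakly convex data. So the tilt cannot be omitted.

## 4. Robust equilibrium constraints

### 4.1. Exact constraints

Consider the sampled program

$$\min_{x\in X}\ f(x)+c\cdot x\quad\text{s.t.}\quad H(x):=\max_ih(x,t^i)\le0, \tag{4.1}$$

and let $V(x)=P\{t:h(x,t)>0\}$. For $\Lambda>0$, call a feasible point *$\Lambda$-stationary* if it is stationary on $X$ for $f(x)+\Lambda H(x)_++c\cdot x$. When $f$ is smooth and $h$ is a maximum of smooth functions, this includes every KKT point whose multipliers for the sampled constraints sum to at most $\Lambda$.

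THEOREM 4.1. **(Feasibility for problem (4.1))** *Let $f$ be $\rho_0$-weakly convex, and let every $h(\cdot,t)$ be $\rho_1$-weakly convex.*

*(i) The probability that some $\Lambda$-stationary point has $V>\epsilon$ is at most $W(2(\rho_0+\Lambda\rho_1)/\sigma)\,B_{N,n+1}(\epsilon)$.*

*(ii) If $\rho_1=0$, the probability that some local minimizer has $V>\epsilon$ is at most $W(\rho_0/\sigma)\,B_{N,n+1}(\epsilon)$.*

*Proof.* Part (i). Apply Theorem 3.1(ii) to $\varphi^\Lambda=f+\Lambda h_+$. At feasible points its violation probability $V_S^\Lambda$ equals $V$.

Part (ii). Fix $r>\rho_0$ and $w$. Suppose that (4.1) is feasible. Let $F$ equal $f$ on the feasible set and $+\infty$ elsewhere, and let $x_r(w)$ be given by (2.1). Let $x^\Lambda$ be the corresponding point for $f+\Lambda H_+$ on $X$.

By compactness and uniqueness, $x^\Lambda\to x_r(w)$ as $\Lambda\to\infty$, so $H(x^\Lambda)_+\to0$. Fatou's lemma gives $\liminf_\Lambda V_S^\Lambda(x^\Lambda)\ge V(x_r(w))$. By (3.3) and Fatou's lemma again,

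$$\mathrm{Prob}\{\text{(4.1) is feasible and }V(x_r(w))>\epsilon\}\le B_{N,n+1}(\epsilon).$$

Now apply Proposition 2.1, take expectations and let $r\downarrow\rho_0$. ■

For (1.1), let $X\subset\mathbb R^n_+$. There are two choices of $h$.

First, suppose that the gradients $\nabla_xg_j(\cdot,t)$ are bounded by $L_1$ and are $L_2$-Lipschitz on $X$. Then

$$h(x,t)=\max_j\max\{-g_j(x,t),\ x_jg_j(x,t)\} \tag{4.2}$$

is weakly convex with $\rho_1=\max\{L_2,\,2L_1+RL_2\}$, and part (i) applies.

Second, suppose that $g(\cdot,t)$ is monotone on $\mathbb R^n_+$. Let $K=\mathbb R^n_+\cap(R+1)\mathbb B$ and $h(x,t)=\max_{y\in K}g(y,t)\cdot(x-y)$. This function is convex in $x$, so part (ii) applies. By Minty's lemma, $h(x,t)\le0$ exactly when $x$ solves the variational inequality on $K$. Since $\|x\|<R+1$, this is the complementarity condition.

In both cases, $V(x)\le\epsilon$ means that $0\le x\perp g(x,t)\ge0$ holds *exactly* for a new $t$ with probability at least $1-\epsilon$.

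### 4.2. Randomized relaxation

The bound on the multipliers is unnecessary if the constraints are perturbed too. Let $b$ be uniform on an interval of length $\delta$, independent of $(S,c)$, and consider

$$\min_{x\in X}\ f(x)+c\cdot x\quad\text{s.t.}\quad H(x)+c\cdot x\le b. \tag{4.3}$$

Violation now refers to the perturbed constraint: $\tilde V(x)=P\{t:h(x,t)+c\cdot x>b\}$. Write $\operatorname{osc}f=\max_Xf-\min_Xf$.

THEOREM 4.2. **(Feasibility without constraint qualifications)** *Let $f$ and every $h(\cdot,t)$ be $\rho$-weakly convex. The probability that some local minimizer of (4.3) has $\tilde V>\epsilon$ is at most*

$$\Big(2+\frac{\operatorname{osc}f+2\sigma R}\delta\Big)\,W(\rho/\sigma)\,B_{N,n+1}(\epsilon).$$

*Proof.* Write $\beta_0=W(\rho/\sigma)B_{N,n+1}(\epsilon)$.

**Step 1.** Suppose that the constraint is inactive at a local minimizer $x$. Then $x$ locally minimizes $f(x)+c\cdot x$ on $X$, and $\tilde V(x)\le P\{h(x,t)>H(x)\}$. For a point that does not depend on $S$, the last quantity exceeds $\epsilon$ with probability at most $B_{N,1}(\epsilon)$, by Lemma 3.1 in dimension one. For $F=f$, the points $x_r(w)$ do not depend on $S$. By Proposition 2.1, this case contributes at most $\beta_0$.

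**Step 2.** Suppose that the constraint is active, and put $s=b-c\cdot x-f(x)$. Then $s$ lies in a deterministic interval $J$ of length $\delta+2\sigma R+\operatorname{osc}f$. Every point of $X$ near $x$ either is infeasible or has objective value at least that of $x$. Hence $x$ is a local minimizer, with value $b$, of

$$y\mapsto\max\{f(y)+s,\ H(y)\}+c\cdot y. \tag{4.4}$$

This is problem (3.1) for $\varphi=\max\{f+s,h\}$, and its violation probability at $x$ equals $\tilde V(x)$. Let $Z(s)$ count the local minimizers of (4.4) with violation probability above $\epsilon$. For each fixed $s$, Theorem 3.1(i) gives $\mathbb E[Z(s)]\le\beta_0$.

**Step 3.** Fix $S$ and $c$. Enumerate the closed balls $O_1,O_2,\dots$ that meet $X$ and have rational center and radius. Let $v_k(s)$ be the minimum of (4.4) on $X\cap O_k$. Each $v_k$ is $1$-Lipschitz, and every locally minimal value of (4.4) equals some $v_k(s)$.

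Let $J_k$ be the set of $s\in J$ such that $v_k(s)$ is the value at a point counted by $Z(s)$ and $v_k(s)\ne v_l(s)$ for all $l<k$. Then $\sum_k\mathbf 1_{J_k}\le Z$. By Step 2, every $b$ that admits an active local minimizer with $\tilde V>\epsilon$ lies in $\bigcup_kv_k(J_k)$. This set has measure at most

$$\sum_k|J_k|\le\int_JZ(s)\,ds.$$

Dividing by $\delta$ and taking expectations shows that the active case contributes at most $|J|\beta_0/\delta$. ■

For (1.1), take $h$ as in (4.2), $\sigma=\tau/(4R)$, and $b$ uniform on $[\tau/4,3\tau/4]$. Then (4.3) relaxes both the sign constraints on $g$ and the product constraints by the tolerance $b-c\cdot x\in[0,\tau]$. By (3.5), all local minimizers have $\tilde V\le\epsilon$ with probability at least $1-\beta$ once

$$N\ge\frac2\epsilon\Big(n\ln\Big(2+\frac{8\rho R^2}\tau\Big)+\ln\frac{3+2\operatorname{osc}f/\tau}\beta\Big).$$

## 5. Entropic approximation

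Given functions $h_1,\dots,h_m$ and $\gamma>0$, let

$$e_j(x):=\frac1\gamma\ln\Big(\frac1N\sum_{i=1}^N\exp(\gamma h_j(x,t^i))\Big),\qquad e_0:=f.$$

We consider

$$\text{(T-EA)}\qquad\min_{x\in X}\ f(x)+c\cdot x\quad\text{s.t.}\quad e_j(x)+c\cdot x\le b_j,\quad j=1,\dots,m. \tag{5.1}$$

The scheme of Liu and Xu [12, (3.4)] is the case $m=2n$, $h_j=-g_j$, $h_{n+j}=x_jg_j$, $c=0$ and $b=(0,\dots,0,\tau,\dots,\tau)$. We take $b$ uniform on a coordinate cube of side $\sigma R$, for instance one centered at that vector, and independent of $(S,c)$.

A feasible $x$ is a *Fritz John point* if there are $\theta_0,\dots,\theta_m\ge0$ with sum $1$, with $\theta_j=0$ for inactive constraints, such that

$$-c-\sum_{j=0}^m\theta_j\nabla e_j(x)\in\mathcal N_X(x), \tag{5.2}$$

where $\mathcal N_X$ is the normal cone. Every local minimizer is such a point. We measure violation by

$$U_S(x):=P\{t:\ h_j(x,t)>\max_ih_j(x,t^i)\text{ for some }j\}.$$

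Note that $\max_ih_j(x,t^i)\le e_j(x)+\gamma^{-1}\ln N$. So for feasible $x$, the inequalities $h_j(x,t)+c\cdot x\le b_j+\gamma^{-1}\ln N$ hold jointly with $P$-probability at least $1-U_S(x)$.

THEOREM 5.1. **(Feasibility of T-EA (5.1), uniformly in $\gamma$)** *Assume: (a) $f$ and every $h_j(\cdot,t)$ are $C^2$ near $X$; (b) on $X$, their gradients have norm at most $L$ and their Hessians are bounded below by $-(L/R)\mathrm{Id}$; (c) $\sigma\le L$. Then for every $\gamma>0$,*

$$\mathrm{Prob}\{\text{some Fritz John point of (5.1) has }U_S>\epsilon\}\le\Big(\frac{10L}\sigma\Big)^{n+m}B_{N,m}(\epsilon/2).$$

*This is at most $\beta$ if $N\ge\frac4\epsilon\big((n+m)\ln\frac{20L}\sigma+\ln\frac1\beta\big)$.*

Every sample influences the solutions of (5.1), so the argument of Section 3 does not apply. The following lemma replaces the counting of support constraints. For a nonempty $I\subset[N]:=\{1,\dots,N\}$, let $e_j^I$ be the entropic function formed from the samples indexed by $I$, and let $e_0^I=f$.

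LEMMA 5.1. **(Subsampling of entropic Hessians)** *Fix $x$ and $S$, and suppose that $\nabla^2h_j(x,t^i)\succeq-\mathrm{Id}$ for all $i,j$. Let $J\subset\{1,\dots,m\}$ have $k\ge1$ elements, let $\theta_j>0$ for $j\in J$, and let $C_0\succeq0$. Put*

$$C_I=C_0+\sum_{j\in J}\theta_j\big(\nabla^2e_j^I(x)+\mathrm{Id}\big).$$

*Then $\det C_{[N]}\le2^{n+k}\,2^{-N}\sum_{I\ne\emptyset}\det C_I$.*

*Proof.* Write $h_{ij}=h_j(\cdot,t^i)$, evaluated at $x$ throughout. For $i\in I$, let $p_{ij}^I=\exp(\gamma h_{ij})/\sum_{l\in I}\exp(\gamma h_{lj})$. Differentiation gives

$$v^\top\nabla^2e_j^I\,v=\sum_{i\in I}p_{ij}^I\,v^\top\nabla^2h_{ij}\,v+\gamma\min_{y\in\mathbb R}\sum_{i\in I}p_{ij}^I(\nabla h_{ij}\cdot v-y)^2.$$

On $\mathbb R^n\times\mathbb R^J$, define the positive semidefinite quadratic forms $M_0(v,y)=v^\top C_0v$ and

$$M_i^I(v,y)=\sum_{j\in J}\theta_jp_{ij}^I\Big[v^\top(\nabla^2h_{ij}+\mathrm{Id})v+\gamma(\nabla h_{ij}\cdot v-y_j)^2\Big].$$

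The $y$-block of $M_0+\sum_{i\in I}M_i^I$ is $\operatorname{diag}(\gamma\theta_j)$, and its Schur complement is $C_I$. Since $p_{ij}^I\ge p_{ij}^{[N]}$, we obtain

$$\det C_I\prod_{j\in J}\gamma\theta_j=\det\Big(M_0+\sum_{i\in I}M_i^I\Big)\ge\det\Big(M_0+\sum_{i\in I}M_i^{[N]}\Big), \tag{5.3}$$

with equality for $I=[N]$. For $I=\emptyset$, the last determinant is zero.

Consider the polynomial $\pi(\xi)=\det(M_0+\sum_i\xi_iM_i^{[N]})$, of degree at most $n+k$. Its coefficients are nonnegative, as one sees by splitting each form into rank one terms and applying the Cauchy–Binet formula. Each monomial has average at least $2^{-(n+k)}$ over $\xi\in\{0,1\}^N$. So the average of $\pi$ is at least $2^{-(n+k)}\pi(1,\dots,1)$. Together with (5.3), this proves the lemma. ■

*Proof of Theorem 5.1.* Rescale $x$ by $R$ and the functions by $LR$. This changes $\gamma$, replaces $\sigma$ by $\sigma/L$, and lets us assume $L=R=1$. Fix $J\subset\{1,\dots,m\}$ with $k\ge0$ elements. We bound the probability $p_J$ that some Fritz John point with $\{j\ge1:\theta_j>0\}=J$ has $U_S>\epsilon$.

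**Step 1.** We parametrize these points. Let $\Pi$ be the projection onto $X$. Let $\Theta$ be the set of $\theta\in(0,1]^J$ with $\theta_0:=1-\sum_{j\in J}\theta_j\ge0$. It has measure at most $1$; for $k=0$ it is a point of mass $1$. On $3\mathbb B\times\Theta$, define the Lipschitz map $\Psi=(\hat c,(\hat b_j)_{j\in J})$ by

$$x=\Pi(z),\qquad\hat c=-\sum_{j\in J\cup\{0\}}\theta_j\nabla e_j(x)-(z-x),\qquad\hat b_j=e_j(x)+\hat c\cdot x.$$

The normal vector $\nu$ in (5.2) has norm at most $2$. Taking $z=x+\nu$ shows that, in the event under study, $(c,b_J)\in\Psi(\Omega)$, where

$$\Omega=\{(z,\theta)\in3\mathbb B\times\Theta:\ U_S(\Pi(z))>\epsilon,\ \|\hat c\|\le1\}.$$

The density of $(c,b_J)$ is at most $1/(\sigma^{n+k}|\mathbb B|)$. By the area formula,

$$p_J\le\frac1{\sigma^{n+k}|\mathbb B|}\,\mathbb E\int_\Omega|\det\Psi'|\,dz\,d\theta. \tag{5.4}$$

**Step 2.** We bound the Jacobian. For almost every $z$, the derivative $D=\Pi'(z)$ exists and is symmetric with $0\preceq D\preceq\mathrm{Id}$. For nonempty $I$, put

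$$A_I=\sum_{j\in J\cup\{0\}}\theta_j\nabla^2e_j^I(x)\succeq-\mathrm{Id},\qquad\mu_I(z,\theta)=\det\big((A_I+\mathrm{Id})D+\mathrm{Id}\big).$$

Set $\mu_\emptyset=0$ if $k\ge1$. If $k=0$, then $\mu_I$ does not depend on $I$ or $S$, and we give $\mu_\emptyset$ the same value. We claim that $\mu_I\ge0$ and that, on $\Omega$,

$$|\det\Psi'|\le4^k\mu_{[N]}\le4^k\,2^{n+k}\,2^{-N}\sum_{I\subset[N]}\mu_I. \tag{5.5}$$

Use row operations to remove the term $x\cdot d\hat c$ from each $d\hat b_j$. This gives

$$|\det\Psi'|=\left|\det\begin{pmatrix}A_{[N]}D+\mathrm{Id}-D&G_1\\G_2^\top D&0\end{pmatrix}\right|.$$

Here $G_1$ and $G_2$ have the columns $\nabla e_j-\nabla f$ and $\nabla e_j+\hat c$, $j\in J$, all of norm at most $2$. Every expression in the claim is continuous in the matrix $D$, so we may assume that $D$ is invertible.

Let $C_I=A_I+\mathrm{Id}+D^{-1}\succeq\mathrm{Id}$ and $C=C_{[N]}$. Then $\mu_I=\det C_I\det D\ge0$, and

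$$|\det\Psi'|=\mu_{[N]}\left|\det\begin{pmatrix}\mathrm{Id}-2C^{-1}&C^{-1}G_1\\G_2^\top&0\end{pmatrix}\right|.$$

The last determinant vanishes if $k>n$. Otherwise, take QR factorizations of $C^{-1}G_1$ and $G_2$. Up to sign, the determinant is then the product of the two triangular determinants, each at most $2^k$ in absolute value, and a minor of a matrix orthogonally equivalent to $\mathrm{Id}-2C^{-1}$. Since $\|\mathrm{Id}-2C^{-1}\|\le1$, the first inequality of (5.5) follows.

The second inequality is trivial for $k=0$. For $k\ge1$ it is Lemma 5.1 with $C_0=\theta_0(\nabla^2f+\mathrm{Id})+D^{-1}$.

**Step 3.** We bound the total mass of $\mu_I$. For fixed $\theta$ and nonempty $I$, it is the Jacobian determinant of

$$z\mapsto w=\sum_{j\in J\cup\{0\}}\theta_j\nabla e_j^I(\Pi(z))+\Pi(z)+z.$$

This map is injective. Indeed, $\Pi(z)$ is the unique minimizer on $X$ of the strongly convex function $\sum_j\theta_je_j^I(x)+\|x\|^2-w\cdot x$, so $w$ determines $\Pi(z)$ and then $z$. The map sends $3\mathbb B$ into $5\mathbb B$. Hence, for every $I$,

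$$\int_{3\mathbb B}\mu_I(z,\theta)\,dz\le5^n|\mathbb B|. \tag{5.6}$$

**Step 4.** We take expectations. Fix $z$, $\theta$ and $I$. Deleting the samples indexed by $I$ can only increase $U_S(x)$, where the value for the empty sample is $1$. The increased quantity is independent of $\mu_I$. It exceeds $\epsilon$ with probability at most $B_{N-\#I,m}(\epsilon)$, by Lemma 3.1 applied to the minimization of $\sum_jy_j$ subject to $y_j\ge\min h_j$ and $y_j\ge h_j(x,t^i)$, $i\notin I$. Thus

$$\mathbb E\big[\mathbf 1\{U_S(x)>\epsilon\}\,\mu_I\big]\le B_{N-\#I,m}(\epsilon)\,\mathbb E[\mu_I].$$

Binomial thinning gives $2^{-N}\sum_IB_{N-\#I,m}(\epsilon)=B_{N,m}(\epsilon/2)$. Combining this with (5.4)–(5.6), we obtain

$$p_J\le(10/\sigma)^n(8/\sigma)^kB_{N,m}(\epsilon/2).$$

Sum over $J$ and use $1+8/\sigma\le10/\sigma$. The sample size follows from (3.5). ■

## 6. Examples

The first example shows that Theorem 3.1, which covers Lipschitz gradients, fails for every smaller Hölder exponent. Like Proposition 3.1, it attaches independent random bits to many small regions, a device also used in [19].

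EXAMPLE 6.1. Let $X=[-1,1]$, $\sigma\le1/2$ and $\alpha,q\in(0,1)$, and fix $N$. With $\psi$ as in the proof of Proposition 3.1, put

$$\varphi(x,t)=\frac{x^2}2-r^{1+\alpha}\sum_{k\in\mathbb Z,\ |2rk|\le1}(1-t_k)\,\psi\Big(\frac{x-2rk}r\Big),$$

where the $t_k\in\{0,1\}$ are independent and equal to $1$ with probability $q$. The derivative $\partial_x\varphi$ is $\alpha$-Hölder with a constant independent of $r\in(0,1)$.

As $r\downarrow0$, the number of centers $2rk$ within distance $r^{(1+\alpha)/2}$ of $-c$ tends to infinity. With probability tending to one, some such center has $t_k^i=0$ for all $i$. The objective of (3.1) at that center is below $-c^2/2=\min_x(x^2/2+cx)$. Every global minimizer then satisfies $F_S(x)<x^2/2$, and hence $V_S(x)=q$.

The second example shows that, for the entropic scheme, convexity does not replace the perturbation.

EXAMPLE 6.2. Let $X$ be the unit disc, $f(x)=-x_1$, and $P$ uniform on $T=\{1,\dots,K\}$. In (5.1), take $m=1$, $\gamma=1$, $c=0$ and $b=-\ln N$. The constraint reads $\sum_i\exp(h(x,t^i))\le1$, which implies $h(x,t^i)\le0$ for every $i$.

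Choose $a_t$ so that the numbers $\exp(a_t)$ lie in $(1/N,2/N)$ and are rationally independent. For a sample $S$ of size $N$, viewed as a multiset, put

$$y(S)=\ln\sum_i\exp(a_{t^i})\in(0,1),\qquad p(S)=\big(\sqrt{1-y(S)^2},\ y(S)\big).$$

The points $p(S)$ are distinct and lie on the unit circle. Define the convex $C^2$ function

$$h(x,t)=a_t-x_2+M\sum_{S'\not\ni t}\big(1+M(p(S')\cdot x-1)\big)_+^3,$$

where $S'$ ranges over multisets of size $N$.

Without the last term, the unique solution is $p(S)$. That term is nonnegative, and for large $M$ it vanishes at $p(S)$ whenever $t\in S$. So $p(S)$ remains the unique solution. For large $M$ we also have $h(p(S),t)>0$ for every $t\notin S$. The violation probability is therefore at least $1-N/K$ for every sample, and $K$ is arbitrary.
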